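# Heavy-tailed curvature can replace growing batches in the single-projection proximal algorithm for strongly monotone stochastic mixed variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The single-projection proximal algorithm (SiPPA) takes its stepsize from sampled difference quotients and uses growing batches to suppress noise. We ask what it does when the batch size is fixed. We consider strongly monotone problems without interpolation. The random Lipschitz modulus is assumed to be unbounded, with a regular tail of index $\alpha\in(1,\infty]$ that is visible in every direction. We show that the stepsize then decays by itself and that the iterates converge in probability. If the noise at the solution is sub-Gaussian relative to the square root of the modulus, they converge almost surely if and only if the tail is heavier than exponential. For unconstrained problems under the same noise condition, a power tail gives the sharp rate $k^{-1/(2\alpha)+o(1)}$, so heavier tails give faster convergence. For smooth unconstrained problems, the averaged iterate attains the optimal asymptotic covariance when $\alpha<2$ and can fail to do so when $\alpha>2$.

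**Keywords:** golden ratio; variational inequality; adaptive stepsize; heavy tails; almost sure convergence; averaging

**Mathematics Subject Classification:** 62L20, 65K15, 90C15, 90C33

## 1. Introduction

Many learning and equilibrium problems involve an operator that can be observed only through samples. They can be written as a stochastic mixed variational inequality: find $x^*\in\operatorname{dom}g$ such that

$$\langle T(x^*),y-x^*\rangle+g(y)-g(x^*)\ge0\quad\forall y\in\mathbb R^n,\qquad T(x):=\mathbb E[T(x,\xi)].\tag{1.1}$$

Here $g$ is proper, convex and lower semicontinuous, and it includes the indicator function of any constraint. Stochastic approximation [1] removes the sampling noise through a prescribed decay of the stepsize. Variance-based methods [2, 3] instead use batch sizes $N_k$ with $\sum_k1/N_k<\infty$.

Dilshad, Al-Dayel, Nwawuru and Agarwal [4] proposed a method of the second kind, called SiPPA. It combines Malitsky's golden ratio iteration [5] with a stepsize rule in the style of [6, 7]. The rule computes a difference quotient on the current batch. It cuts the stepsize if the quotient is too large, and otherwise allows a summable relative increase.

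Additive noise cancels in such a quotient, so the rule has no direct way of detecting it. The convergence results we know for stepsizes based on sampled curvature accordingly use a further device:

- large batches [2, 4, 8];
- variance reduction for finite sums [9];
- interpolation, meaning that $x^*$ solves every sampled problem [10];
- an external decay factor, as in Aujol, Bigot and Castera [11], the closest result with fixed batches.

Without such a device, the bound of Malitsky and Mishchenko [12] gives only a neighbourhood of the solution. Moreover, computing the stepsize and the direction from the same sample can create a bias that survives a decay factor [13, 14].

**Motivation and contributions:** In [4], the sampled operator has a random Lipschitz modulus $\mathcal L(\xi)$, which need not be bounded. The lower bound on the stepsize in [4, Lemma 3] is $\min\{a_1/\mathcal L(\xi),\lambda_0\}$, an expression that still contains a sample. In fact, the stepsize is comparable to the reciprocal of the largest quotient observed so far, and it decreases as new records occur. This raises a question: *can these records do the work of the growing batches?*

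We answer it for strongly monotone, non-interpolating problems with a fixed batch size. We assume that the tail of $\mathcal L$ is comparable to $e^{-H(t)}$ and is visible in every direction, where $H$ is regular and $H(t)/\log t\to\alpha\in(1,\infty]$. The precise conditions are (A1)–(A3) below. Items ii)–iv) also use the noise condition (A4).

i) The iterates converge to $x^*$ in probability, for arbitrary $g$ (Theorem 1).

ii) They converge almost surely if and only if $H(t)/t\to0$ (Theorem 2).

iii) In that case we bound the almost sure rate from above. We also give a nearly matching lower bound when $g$ is smooth along a noisy direction. For finite $\alpha$, the exponent is $1/(2\alpha)$ (Theorem 3).

iv) For $g=0$ and smooth $T$, the averaged iterate has the optimal covariance of Polyak and Juditsky [15] if $\alpha<2$. This can fail for every $\alpha>2$ (Theorem 4).

To our knowledge, these are the first results on convergence to the exact solution for a stepsize driven only by same-sample difference quotients, with none of the four devices above.

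Several ingredients are classical. The condition $\lambda_k\log k\to0$ is familiar for prescribed stepsizes [16], although here it has to emerge from stepsizes that depend on the current sample. Our excursion estimate follows Kingman's method for queues [17], and our lower bounds use the runs argument of Erdős and Rényi [18].

**Organization:** Section 2 collects standard tools. Section 3 states the assumptions and the algorithm. Section 4 contains the convergence analysis, Section 5 applies it to extreme learning machines, and Section 6 concludes.

## 2. Preliminary

**Notation.** The samples $\xi_1,\xi_2,\dots$ are i.i.d., and $\mathcal F_k=\sigma(\xi_1,\dots,\xi_{k-1})$. The letters $c,C$ denote positive deterministic constants that may change from line to line. An integer is *dyadic* if it is a power of $2$. We write $X$ for the closure of $\operatorname{dom}g$ and set $1/\infty=0$.

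**Lemma 1** ([19]). *The map $\operatorname{prox}_{\lambda g}$ is nonexpansive. We have $x^+=\operatorname{prox}_{\lambda g}(z-\lambda G)$ if and only if $(z-x^+)/\lambda-G\in\partial g(x^+)$. In that case, for all $y\in\operatorname{dom}g$,*

$$\|x^+-y\|^2\le\|z-y\|^2-\|z-x^+\|^2-2\lambda\big[\langle G,x^+-y\rangle+g(x^+)-g(y)\big].$$

**Lemma 2** (see [20]). *Let $1<p\le2$, and let $d_k$ be $\mathcal F_{k+1}$-measurable with $\mathbb E[d_k\mid\mathcal F_k]=0$.*

*(i) (Doob, Burkholder) $\mathbb E\max_{l\le m}\|\sum_{k\le l}d_k\|^p\le C_p\sum_{k\le m}\mathbb E\|d_k\|^p$.*

*(ii) (Chow) Let $b_k>0$ be nondecreasing and $\mathcal F_k$-measurable, with $\sum_kb_k^{-p}\mathbb E[\|d_k\|^p\mid\mathcal F_k]<\infty$ a.s. Then a.s. $\sum_{k\le m}d_k=O(b_m)$, and this sum is $o(b_m)$ if $b_m\to\infty$.*

*(iii) (Ville) A nonnegative supermartingale starting at $1$ ever reaches the level $t$ with probability at most $1/t$.*

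## 3. Algorithm

### 3.1. Assumptions

The batch size $N\ge1$ is fixed. From now on, $\xi$ denotes a whole batch and $T(x,\xi)$ the batch average.

**(A1) Lipschitz samples and strong monotonicity.** The map $T(\cdot,\cdot)$ is measurable, and there are a measurable $\mathcal L\ge1$ and $\gamma>0$ such that, for $x,y\in X$,

$$\|T(x,\xi)-T(y,\xi)\|\le\mathcal L(\xi)\|x-y\|,\qquad\langle T(x)-T(y),x-y\rangle\ge\gamma\|x-y\|^2.$$

Also, $\mathbb E\|T(x,\xi)\|^p<\infty$ for some $x\in X$ and some $p>1$.

**(A2) Regular, visible tail.** There are $K\ge1$, $t_0>1$ and a continuous $H:[t_0,\infty)\to(0,\infty)$ such that, for $t\ge t_0$ and distinct $x,y\in X$,

$$\mathbb P(\mathcal L>Kt)\le Ke^{-H(t)},\qquad\mathbb P\left(\frac{\|T(x,\xi)-T(y,\xi)\|}{\|x-y\|}>\frac tK\right)\ge\frac{e^{-H(t)}}K.$$

The function $H(t)/t$ is monotone, and $H(t)/\log t$ is nondecreasing with limit $\alpha\in(1,\infty]$.

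Thus $\mathcal L$ has all moments of order less than $\alpha$, and we may take $1<p<\min\{\alpha,2\}$. Since $T$ is Lipschitz and strongly monotone, (1.1) has a unique solution $x^*$. Put $\zeta(\xi)=T(x^*,\xi)-T(x^*)$, so that $\mathbb E\|\zeta\|^p<\infty$.

**(A3) No interpolation.** $\mathbb P\big(-T(x^*,\xi)\in\partial g(x^*)\big)<1$.

The last assumption is used only where stated.

**(A4) Noise dominated by curvature.** The variable $\chi=\|\zeta\|^2/\mathcal L$ satisfies $\mathbb Ee^{c\chi}<\infty$ for some $c>0$.

**Remark 1.** Assumption (A2) covers Pareto, lognormal and Weibull tails, with $H(t)=\alpha\log t$, $c\log^2t$ and $t^\nu$, respectively. Suppose that $g=0$ and $T(\cdot,\xi)$ is the gradient of a nonnegative loss $f(\cdot,\xi)$. Then $\chi\le2f(x^*,\xi)$, so (A4) holds whenever the loss at the solution has an exponential moment. The oracle may have infinite variance at every $x\ne x^*$.

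### 3.2. The algorithm with a fixed batch size

**Algorithm 1** (SiPPA [4] with $N_k\equiv N$). Choose deterministic $x_0=z_0$ and $x_1$ in $\operatorname{dom}g$. Choose $\lambda_0>0$, $\theta\in(1,2]$, $0<a_1<a_0$, and $\beta_k\ge0$ with $\sum_k\beta_k<\infty$. For $k=1,2,\dots$:

1. Draw $\xi_k$. Set $\ell_k=0$ if $x_k=x_{k-1}$, and otherwise
$$\ell_k=\frac{\|T(x_k,\xi_k)-T(x_{k-1},\xi_k)\|}{\|x_k-x_{k-1}\|}.$$
2. If $\lambda_{k-1}\ell_k>a_0$, set $\lambda_k=a_1/\ell_k$ (a *cut*). Otherwise set $\lambda_k=(1+\beta_{k-1})\lambda_{k-1}$.
3. Set
$$z_k=\frac{(\theta-1)x_k+z_{k-1}}\theta,\qquad x_{k+1}=\operatorname{prox}_{\lambda_kg}\big(z_k-\lambda_kT(x_k,\xi_k)\big).$$

**Remark 2.** The ranges of $\theta,a_0,a_1$ contain those in [4]. The points $x_k,z_k$ are $\mathcal F_k$-measurable, but $\lambda_k$ is not.

## 4. Convergence analysis

Assumptions (A1)–(A3) hold throughout this section. Replacing $T(x,\xi)$ by $T(x,\xi)-T(x^*)$ and $g$ by $g+\langle T(x^*),\cdot\rangle$ changes neither the iterates nor the assumptions. In the proofs we therefore assume that $T(x^*)=0$ and that $x^*$ minimizes $g$.

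Write $\tau=1-1/\theta$, $\mathcal L_k=\mathcal L(\xi_k)$, $\zeta_k=\zeta(\xi_k)$, and

$$G_k=T(x_k,\xi_k),\qquad e_k=x_k-x^*,\qquad u_k=z_k-x^*,\qquad w_k=z_k-x_{k+1}.$$

Then

$$z_k-x_k=w_{k-1}/\theta,\qquad z_{k+1}=z_k-\tau w_k,\qquad w_k/\lambda_k-G_k\in\partial g(x_{k+1}).\tag{4.1}$$

Since $z_{k+1}=\tau x_{k+1}+(1-\tau)z_k$, Lemma 1 gives, for $y\in\operatorname{dom}g$,

$$\frac{\|z_{k+1}-y\|^2}\tau\le\frac{\|z_k-y\|^2}\tau-\Big(1+\frac1\theta\Big)\|w_k\|^2-2\lambda_k\big[\langle G_k,x_{k+1}-y\rangle+g(x_{k+1})-g(y)\big].\tag{4.2}$$

### 4.1. The stepsize as a record process

Fix $b$ and $\epsilon>0$ with $1+2\epsilon<b<\alpha$. For large $k$, define $q_k$ and $q_k^\pm$ by

$$H(q_k)=\log k,\qquad H(q_k^+)=\log k+(1+\epsilon)\log\log k,\qquad H(q_k^-)=\log k-\epsilon\log\log k.$$

Thus $q_k$ is the typical size of a record after $k$ samples. Put

$$R_k=q_k^+/q_k^-,\qquad r_k=(\log k)^{b\log q_k/\log k}.$$

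Each of $q_k,q_k^+,q_k^-$ tends to infinity and equals $k^{1/\alpha+o(1)}$. For large $m$ and $m\le k\le4m$, we also have

$$q_k\le4q_m,\qquad R_m\le r_k,\qquad r_k=o(\log q_k).\tag{4.3}$$

Indeed, monotonicity of $H(t)/\log t$ gives $\log(t/s)\le(H(t)-H(s))\log s/H(s)$ for $s<t$, which yields the first two bounds. For the third, let $\omega=\log k/\log q_k$, which tends to $\alpha>b$. Then $r_k=(\omega\log q_k)^{b/\omega}\le e^b(\log q_k)^{b/\omega}$.

We first show that some samples push the iterates away from the solution.

**Lemma 3.** *There are $\hat x\in\operatorname{dom}g$, $\delta_0>0$ and a set $\Xi_0$ with $\mathbb P(\xi\in\Xi_0)>0$ such that*

$$\langle T(x,\xi),y-\hat x\rangle+g(y)-g(\hat x)\ge\delta_0$$

*whenever $\xi\in\Xi_0$ and $x,y\in X$ are within $\delta_0$ of $x^*$.*

*Proof.* By (A3), there are $L_0$ and $v$ with $-v\notin\partial g(x^*)$ such that the event $\{\|T(x^*,\xi)-v\|\le\delta,\ \mathcal L\le L_0\}$ has positive probability for every $\delta>0$. Choose $\hat x$ with $\langle v,x^*-\hat x\rangle+g(x^*)-g(\hat x)>0$. Let $\Xi_0$ be the above event with $\delta=\delta_0$. For small $\delta_0$, the claim follows from (A1) and the lower semicontinuity of $g$. □

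Let $P_k=\prod_{i<k}(1+\beta_i)$, $B=\sup_kP_k$, and $M_k=\max\{a_1/\lambda_0,\ell_1,\dots,\ell_k\}$. Call $k$ a *move* if $x_k\ne x_{k-1}$. Curvature is observed only at moves, so we must show that the iterates do not rest too long at kinks of $g$.

**Lemma 4.**

*(i) The sequence $\mu_k=\lambda_k/P_k$ is nonincreasing, and $a_1/M_k\le\lambda_k\le a_0B/M_k$.*

*(ii) The number $S_m$ of moves up to time $m$ satisfies $\liminf S_m/m\ge c$ a.s.*

*(iii) Let $\lambda_m^-=a_1/(Kq_m^+)$ and $\lambda_m^+=a_0BK/q_m^-$. Almost surely, the event*

$$\Omega_m=\{\mathcal L_k\le Kq_m^+\text{ and }\lambda_k\ge\lambda_m^-\text{ for all }k\le4m\}\cap\{\lambda_k\le\lambda_m^+\text{ for all }k\ge m\}$$

*occurs for all large $m$.*

*Proof.* **Proof of (i).** A cut decreases $\mu_k$, and any other step preserves it. The lower bound follows by induction. In both branches $\mu_j\ell_j\le a_0$. Together with $\mu_k\le\lambda_0$, this gives $\mu_kM_k\le a_0$.

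**Proof of (ii).** For $x\in\operatorname{dom}\partial g$, put

$$D(x,\xi)=\operatorname{dist}(-T(x,\xi),\partial g(x)),\qquad\varphi(x)=1+\|x-x^*\|+\operatorname{dist}(0,\partial g(x)).$$

Let $\Lambda=\mathcal L+\|\zeta\|$, so that $\|T(x,\xi)\|\le\Lambda(1+\|x-x^*\|)$. We claim that, for some $\delta>0$,

$$\mathbb P\big(D(x,\xi)>\delta\varphi(x)\big)\ge\delta\qquad\forall x\in\operatorname{dom}\partial g.\tag{4.4}$$

If $\|x-x^*\|\le\delta_0$, Lemma 3 gives $\langle T(x,\xi)+v,x-\hat x\rangle\ge\delta_0$ for $\xi\in\Xi_0$ and $v\in\partial g(x)$. Hence $D\ge c$ on $\Xi_0$.

If $\|x-x^*\|>\delta_0$, monotonicity of $\partial g$ gives

$$\frac{D(x,\xi)}{\|x-x^*\|}\ge\frac{\langle T(x,\xi),x-x^*\rangle}{\|x-x^*\|^2}.$$

The right side has mean at least $\gamma$ and is dominated by the integrable variable $\mathcal L+\|\zeta\|/\delta_0$. It therefore exceeds $\gamma/2$ with probability bounded below uniformly in $x$.

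In both cases, $D\ge c(1+\|x-x^*\|)$ with probability at least $2c$. Intersect this event with an event $\{\Lambda\le C\}$ of probability at least $1-c$. Since $\operatorname{dist}(0,\partial g(x))\le D+\|T(x,\xi)\|$, we obtain (4.4).

For $k\ge2$, define

$$W_k=\max\{\|z_k-x_k\|,\ \delta\lambda_{k-1}\varphi(x_k)\}.$$

Let $v$ be the least-norm element of $\partial g(x_k)$, and write $\Lambda_k=\Lambda(\xi_k)$. Since $x_k=\operatorname{prox}_{\lambda_kg}(x_k+\lambda_kv)$ and $\lambda_k\le B\lambda_{k-1}$,

$$\|x_{k+1}-x_k\|\le\|z_k-x_k\|+\lambda_k(\|G_k\|+\|v\|)\le C\Lambda_kW_k.$$

Hence $\|w_k\|\le C\Lambda_kW_k$. By (4.1) and $\lambda_k\le B\lambda_0$,

$$\lambda_k\varphi(x_{k+1})\le\lambda_k\varphi(x_k)+\lambda_k\|x_{k+1}-x_k\|+\|w_k\|+\lambda_k\|G_k\|\le C\Lambda_kW_k.$$

Thus $W_{k+1}\le C\Lambda_kW_k$.

Call $k$ *active* if it is a move or if $\|z_k-x_k\|\le\delta\lambda_{k-1}\varphi(x_k)$. This event belongs to $\mathcal F_k$. If $k+1$ is inactive, then $W_{k+1}=\|z_k-x_k\|/\theta\le W_k/\theta$. On the other hand, $W_m\ge\delta a_1/M_m$, and $M_m=O(m)$ a.s. by the strong law. By the Cauchy–Schwarz inequality, the number $J_m$ of active indices up to $m$ therefore satisfies

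$$(m-J_m)\log\theta\le\Big(J_m\sum_{k\le m}\log^2(C\Lambda_k)\Big)^{1/2}+O(\log m).$$

The strong law now gives $\liminf J_m/m\ge c$.

Suppose that $k$ is active but is not a move. Then $\lambda_k\ge\lambda_{k-1}$, so $x_{k+1}=x_k$ would imply $D(x_k,\xi_k)\le\delta\varphi(x_k)$ by (4.1). By (4.4), for every active $k$, one of $k,k+1$ is a move with conditional probability at least $\delta$. Lemma 2(ii) gives $2S_{m+1}\ge\delta J_m-o(m)$.

**Proof of (iii).** By (A2),

$$\mathbb P\Big(\max_{k\le8m}\mathcal L_k>Kq_m^+\Big)\le8K(\log m)^{-1-\epsilon}.$$

Next, let $\pi=(\log2m)^\epsilon/(2Km)$. At each move, $\ell_k>q_{2m}^-/K$ with conditional probability at least $\pi$. Hence $(1-\pi)^{-S_k}\mathbf 1\{\ell_1,\dots,\ell_k\le q_{2m}^-/K\}$ is a supermartingale, and

$$\mathbb P\big(S_m\ge cm,\ M_m\le q_{2m}^-/K\big)\le e^{-c\pi m}.$$

Both bounds are summable over dyadic $m$. Apply the Borel–Cantelli lemma, (i) and (ii). Monotonicity of $q_m^\pm$ extends the conclusion to all large $m$. □

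### 4.2. Convergence in probability

Define $V_k=\|u_k\|^2/\tau+\|w_{k-1}\|^2$. From $u_k=e_k+w_{k-1}/\theta$ and $\tau+\theta^{-2}\le1$, we get

$$\|e_k\|^2\le V_k\le\frac3\tau\big(\|e_k\|^2+\|w_{k-1}\|^2\big).\tag{4.5}$$

Take $y=x^*$ in (4.2) and substitute $e_{k+1}=e_k-w_k+w_{k-1}/\theta$. Young's inequality and $\theta+2\theta^{-2}\le4$ give

$$V_{k+1}\le V_k-\tfrac12\|w_{k-1}\|^2-2\lambda_k\langle G_k,e_k\rangle+4\lambda_k^2\|G_k\|^2.\tag{4.6}$$

We cannot average (4.6) directly, because $\lambda_k$ depends on $\xi_k$ and $G_k$ may have infinite variance. We pass to logarithms and then remove the stepsizes by summation by parts.

Let $\kappa=\gamma\tau/6$. For deterministic $\rho>0$ and $0<s\le1/(4\gamma)$, set

$$Y_k=\log\Big(1+\frac{V_k}\rho\Big),\qquad Q_k=\mathcal L_k+\frac{\|\zeta_k\|}{\sqrt\rho},$$

$$U_k=-2\,\frac{\langle G_k,e_k\rangle+\gamma\|w_{k-1}\|^2}{\rho+V_k},\qquad Z_k=U_k+\kappa+(6+2\gamma)Q_k\min\{1,sQ_k\}.$$

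None of these variables involves $\lambda_k$. Since $\|G_k\|\le Q_k\sqrt{\rho+V_k}$, we have $-(2+2\gamma)Q_k\le U_k\le2Q_k$. Hence $|P_kZ_k|\le C_1Q_k$, with $C_1\ge1$ independent of $\rho$ and $s$. Strong monotonicity and (4.5) give

$$\mathbb E[Z_k\mid\mathcal F_k]\le-\kappa+(6+2\gamma)\,\mathbb E\big[Q_1\min\{1,sQ_1\}\big]\quad\text{on }\{V_k\ge\rho\}.\tag{4.7}$$

**Lemma 5.** *Suppose that $\Omega_m$ occurs, $\lambda_m^+\le s$, and $m\le j\le4m$. Let $i$ be the least index in $[m,j]$ such that $V_k\ge\rho$ for all $i\le k<j$. Put*

$$\Delta=\max\Big\{Q_{i-1},\ \max_{i\le l<j}\sum_{k=i}^lP_kZ_k\Big\}.$$

*Then*

$$Y_j\le5\lambda_m^+\Delta-\kappa\lambda_m^-(j-i)+\begin{cases}Y_m,&i=m,\\ \log2,&i>m.\end{cases}$$

*Proof.* For $k\ge m$ we have $\lambda_k\le s\le1/(4\gamma)$, so (4.6) gives

$$Y_{k+1}-Y_k\le\log(1+\lambda_kU_k+4\lambda_k^2Q_k^2)\le\min\{\lambda_kU_k+4\lambda_k^2Q_k^2,\ 4\lambda_kQ_k\}.$$

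Use the first bound when $\lambda_kQ_k\le1$ and the second otherwise. In both cases $Y_{k+1}-Y_k\le\lambda_k(Z_k-\kappa)$. Since $\mu_k$ is nonincreasing, Abel's inequality gives

$$\sum_{k=i}^{j-1}\lambda_kZ_k=\sum_{k=i}^{j-1}\mu_kP_kZ_k\le\mu_i\Delta\le\lambda_m^+\Delta.$$

Finally, if $i>m$, then $V_{i-1}<\rho$, so $Y_i\le\log2+4\lambda_m^+Q_{i-1}$. □

**Theorem 1.** *Under (A1)–(A3), $x_k\to x^*$ in probability.*

*Proof.* Fix $\rho>0$. By dominated convergence, we can fix $s$ so that the right side of (4.7) is nonpositive. The martingale differences $\tilde Z_k=P_k(Z_k-\mathbb E[Z_k\mid\mathcal F_k])$ are bounded in $L^p$. Fix $\nu\in(1/p,1)$ and define

$$\Gamma_j=\max_{2\le i\le j}\ (j-i+1)^{-\nu}\max\Big\{Q_{i-1},\ \max_{i\le l<j}\Big|\sum_{k=i}^l\tilde Z_k\Big|\Big\}\ge1.$$

Group the indices $i$ according to $2^h\le j-i+1<2^{h+1}$. Lemma 2(i) gives

$$\sup_j\mathbb E\Gamma_j^p\le C\sum_{h\ge0}2^{h(1-\nu p)}<\infty.\tag{4.8}$$

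In Lemma 5 we have $\Delta\le\Gamma_jt^\nu$, where $t=j-i+1$. Moreover, $5\lambda_m^+\Gamma_jt^\nu\le\kappa\lambda_m^-t/2$ unless $t^{1-\nu}\le CR_m\Gamma_j$. Hence, almost surely, for large $m$ and $m\le j\le4m$,

$$Y_j\le\max\Big\{Y_m-\frac\kappa2\lambda_m^-(j-m),\ \log2\Big\}+C\lambda_m^+(R_m\Gamma_j)^{1/(1-\nu)}.\tag{4.9}$$

By (4.3), $\lambda_m^+R_m^{1/(1-\nu)}\to0$.

By (4.8) and the Borel–Cantelli lemma, $\Gamma_j\le\log j$ for all large dyadic $j$. Iterating (4.9) with $j=2m$ therefore gives, almost surely,

$$\log(1+V_m)=O\big((\log m)^C\big)\quad\text{along dyadic }m.\tag{4.10}$$

In contrast, $m\lambda_m^-=m^{1-1/\alpha+o(1)}$. So, for large dyadic $m$ and $2m\le j\le4m$, the maximum in (4.9) equals $\log2$. The last term of (4.9) tends to zero in probability by (4.8). Thus $\mathbb P(V_j>2\rho)\to0$, and $\rho$ is arbitrary. □

### 4.3. Almost sure convergence

**Theorem 2.** *Assume (A1)–(A3).*

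*(i) If $H(t)/t\to0$ and (A4) holds, then $x_k\to x^*$ almost surely.*

*(ii) If $H(t)/t\not\to0$, then almost surely $\{x_k\}$ has no limit.*

*Proof.* **Proof of (i).** Here $H(t)/t$ is nonincreasing. For large dyadic $m$, choose

$$\rho=\frac{\log m}{q_m^+},\qquad s=\eta\rho,$$

where $\eta\in(0,1)$ will be fixed independently of $m$. We have $\rho\le H(q_m^+)/q_m^+\to0$ and $\lambda_m^+=CR_m/q_m^+=o(\rho)$. Thus, for large $m$, $\rho\le1$ and $\lambda_m^+\le s\le1/(4\gamma)$. Also, $\rho t\le H(t)$ for $t_0\le t\le q_m^+$.

Let $I_k=\mathbf 1\{\mathcal L_k\le Kq_m^+\}$, $\chi_k=\|\zeta_k\|^2/\mathcal L_k$, and $\Theta_k=H(\max\{t_0,\mathcal L_k/K\})$. By (A2), $\Theta_k$ has an exponential moment. From $Q_k\le2\mathcal L_k+\chi_k/\rho$, we obtain

$$sQ_kI_k\le\eta(2K\Theta_k+\chi_k).\tag{4.11}$$

Bounding $Q_k$ by twice the larger of its two summands gives

$$Q_k\min\{1,sQ_k\}\le4\mathcal L_k\min\{1,s\mathcal L_k\}+4\eta\|\zeta_k\|^2\le4\eta^{p-1}\mathcal L_k^p(1+\chi_k).\tag{4.12}$$

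For real $y$ and $I\in\{0,1\}$,

$$Ie^y\le1+y+|y|\min\{1,|y|\}e^{I|y|}.$$

Apply this with $y=sP_kZ_k$ and $I=I_k$. By (4.7), (4.11) and (4.12), on $\{V_k\ge\rho\}$,

$$\mathbb E[I_ke^{sP_kZ_k}\mid\mathcal F_k]\le1+sP_k\Big(-\kappa+C\eta^{p-1}\,\mathbb E\big[\mathcal L_1^p(1+\chi_1)e^{C_1\eta(2K\Theta_1+\chi_1)}\big]\Big).$$

The last expectation does not depend on $m$. It stays bounded as $\eta\downarrow0$, by Hölder's inequality, $p<\alpha$ and (A4). Fix $\eta$ so small that the expression in parentheses is negative.

For each $i$, the process

$$l\longmapsto\prod_{k=i}^lI_k\,\mathbf 1\{V_k\ge\rho\}\,e^{sP_kZ_k}$$

is then a nonnegative supermartingale. It reaches $m^2$ with probability at most $m^{-2}$. By (4.11), also $\mathbb P(sQ_{i-1}I_{i-1}>2\log m)\le Cm^{-2}$. Sum these bounds over $i\in[m,4m]$ and then over dyadic $m$. Almost surely, for all large dyadic $m$ and all $j\in[m,4m]$, the quantity in Lemma 5 satisfies

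$$\Delta\le\frac{2\log m}s=\frac{2q_m^+}\eta,\qquad\text{so that}\qquad5\lambda_m^+\Delta\le CR_m.$$

Since $\rho\ge1/m$, (4.10) gives $Y_m=o(m\lambda_m^-)$. Lemma 5 therefore yields $Y_j\le CR_m+\log2$ for $2m\le j\le4m$. By (4.3), almost surely,

$$V_k\le e^{Cr_k}\,\frac{\log k}{q_k}\qquad\text{for all large }k.\tag{4.13}$$

Along indices with $q_k\ge\log^2k$, the right side is at most $q_k^{-1/2+o(1)}$. Along the remaining indices, $r_k\to1$ and $\log k/q_k=H(q_k)/q_k\to0$. Hence $V_k\to0$.

**Proof of (ii).** Now $H(t)\ge ct$ for large $t$, so $\lambda_m^-\ge c/\log m$. Divide $[m,2m)$ into disjoint intervals of length $\lfloor c_0\log m\rfloor$, discarding any remainder. Choose $c_0>0$ so small that each interval has all its samples in $\Xi_0$ with probability at least $m^{-1/2}$. By independence and the Borel–Cantelli lemma, such an interval exists for all large $m$.

Suppose that $x_k\to x^*$, and hence $z_k\to x^*$. By Lemma 3 and (4.2) with $y=\hat x$, the quantity $\|z_k-\hat x\|^2$ decreases across each sufficiently late such interval by at least

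$$2\tau\delta_0\lambda_m^-\lfloor c_0\log m\rfloor\ge c.$$

This contradicts its convergence, so $\mathbb P(x_k\to x^*)=0$. Theorem 1 excludes any other limit. □

**Remark 3.** The runs argument also gives $\mathbb P(x_k\to x^*)=0$ under (A1) and (A3) when $\mathcal L$ is bounded.

Assumption (A4) cannot be omitted from part (i). Take $n=1$, $g=0$ and $T(x,\xi)=\mathcal L\cdot(x-\varsigma)$, where $\varsigma$ is an independent uniform sign. There are infinitely many cuts, and at each of them $|z_{k+1}-z_k|=\tau a_1|x_k-\varsigma_k|$. Hence $x_k\not\to0$, for every tail allowed by (A2).

### 4.4. Rate of convergence

The sequence $1/\lambda_k$ is the product of the monotone sequences $1/P_k$ and $1/\mu_k$. On $\Omega_m$, its maximum and total variation over $k\le4m$ are therefore at most $Cq_m^+$. Summation by parts gives, for any vectors $y_k$ and $i\le j\le4m$,

$$\Big\|\sum_{k=i}^{j-1}\frac{y_k-y_{k+1}}{\lambda_k}\Big\|\le Cq_m^+\max_{i\le k\le j}\|y_k\|.\tag{4.14}$$

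**Theorem 3.** *Assume (A1)–(A4) and $H(t)/t\to0$.*

*(i) Almost surely, $\|x_k-x^*\|^2\le e^{Cr_k}\log k/q_k$ for all large $k$.*

*(ii) Suppose also that there is a unit vector $d$ with $\mathbb E\langle d,\zeta\rangle^2>0$ such that*

$$|\langle d,v+T(x^*)\rangle|\le C\|x-x^*\|\quad\text{for all }x\text{ near }x^*\text{ and }v\in\partial g(x).$$

*This is automatic if $g=0$. Then, almost surely, $\|x_k-x^*\|^2\ge c\log k/(r_kq_k)$ for infinitely many $k$.*

*In particular, under the hypotheses of (ii), almost surely,*

$$\limsup_{k\to\infty}\frac{\log\|x_k-x^*\|}{\log k}=-\frac1{2\alpha}\qquad\text{if }\alpha<\infty,$$

$$0<\limsup_{k\to\infty}\,(\log k)^{1/\nu-1}\|x_k-x^*\|^2<\infty\qquad\text{if }H(t)=t^\nu,\ 0<\nu<1.$$

*Proof.* Part (i) follows from (4.13).

For (ii), let $E_m=\max_{m\le k\le4m}\|e_k\|+\theta^{-m}\|u_m\|$. The recursion for $z_k$ gives $\|u_k\|\le E_m$ for $2m\le k\le4m$. By (4.1),

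$$\frac{u_k-u_{k+1}}{\tau\lambda_k}-G_k\in\partial g(x_{k+1}),\qquad\text{while}\qquad\|G_k-\zeta_k\|\le\mathcal L_k\|e_k\|.$$

Use (4.14), the hypothesis on $d$, and $x_k\to x^*$. For large $m$ and every interval $I\subset[2m,4m)$, they give

$$\sum_{k\in I}\langle d,\zeta_k\rangle\le CE_m\Big(q_m^++\sum_{k\in I}\mathcal L_k\Big).\tag{4.15}$$

Let $l=\lceil q_m^+/\log m\rceil$, which tends to infinity. Call a group of $l$ consecutive samples *good* if, over that group,

$$\sum\langle d,\zeta_k\rangle\ge c\sqrt l\qquad\text{and}\qquad\sum\mathcal L_k\le2l\,\mathbb E\mathcal L.$$

Hölder's inequality gives $\mathbb E\|\zeta\|^2=\mathbb E[\mathcal L\chi]<\infty$. By the central limit theorem and the law of large numbers, a group is good with probability at least $1/e$ when $c$ is small and $m$ is large.

Put $c_0=(1-1/\alpha)/3$. A string of $\lfloor c_0\log m\rfloor$ consecutive groups has length at most $q_m^+$. It consists entirely of good groups with probability at least $m^{-c_0}$. The interval $[2m,4m)$ contains at least $m^{2c_0}$ disjoint strings. Hence, almost surely, it contains an entirely good string for all large $m$.

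Applying (4.15) to this string gives $\sqrt{q_m^+\log m}\le CE_mq_m^+$. The term $\theta^{-m}\|u_m\|$ is negligible, so some $k\in[m,4m]$ satisfies $\|e_k\|^2\ge c\log m/q_m^+$. Since $q_m^+\le R_mq_m\le r_kq_k$, this proves (ii).

The first consequence follows from $r_k=o(\log k)$. For the second, $q_k=(\log k)^{1/\nu}$ and $r_k\to1$. □

We next consider the average $\bar x_m=m^{-1}\sum_{k=1}^mx_k$. Let $\Sigma=\mathbb E[\zeta\zeta^\top]$.

**Theorem 4.** *Assume (A1)–(A4), $H(t)/t\to0$ and $g=0$. Suppose that $T(x)=A(x-x^*)+O(\|x-x^*\|^2)$ near $x^*$.*

*(i) If $\alpha<2$, or if $T$ is affine, then $\sqrt m(\bar x_m-x^*)$ converges in law to $\mathcal N(0,A^{-1}\Sigma A^{-\top})$.*

*(ii) If $\alpha>2$, $n=1$, and $T''(x^*)$ exists and is nonzero, then $\sqrt m\,|\bar x_m-x^*|\to\infty$ in probability.*

*Proof.* By (4.13), $V_k\to0$ and $V_k\le k^{-1/\alpha+o(1)}$ a.s. Since $G_k=(u_k-u_{k+1})/(\tau\lambda_k)$, applying (4.14) on dyadic blocks gives

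$$\Big\|\sum_{k\le m}G_k\Big\|\le m^{1/(2\alpha)+o(1)}=o(\sqrt m).$$

Write $G_k=T(x_k)+\zeta_k+\varepsilon_k$. The $\varepsilon_k$ are martingale differences, with $\|\varepsilon_k\|\le(\mathcal L_k+\mathbb E\mathcal L)\|e_k\|$. We claim that $m^{-1/2}\sum_{k\le m}\varepsilon_k\to0$ in probability.

If $\alpha\le2$, choose $p'\in(1,\alpha)$ with $p'(1+1/\alpha)>2$. Then $\sum_kk^{-p'/2}\|e_k\|^{p'}<\infty$, and Lemma 2(ii) applies with $b_k=\sqrt k$. If $\alpha>2$, fix $\delta>0$. Eventually $\varepsilon_k=\varepsilon_k\mathbf 1\{\|e_k\|\le\delta\}$, and the sum of the first $m$ truncated terms has second moment at most $C\delta^2m$. This proves the claim, and hence

$$\frac1{\sqrt m}\sum_{k\le m}T(x_k)=-\frac1{\sqrt m}\sum_{k\le m}\zeta_k+o_{\mathbb P}(1).\tag{4.16}$$

**Proof of (i).** If $\alpha<2$, then $\sum_{k\le m}\|e_k\|^2\le m^{1-1/\alpha+o(1)}=o(\sqrt m)$. Under either hypothesis, we may therefore replace $T(x_k)$ by $Ae_k$ in (4.16). Strong monotonicity makes $A$ invertible, and the central limit theorem gives the result.

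**Proof of (ii).** Put $F_m=\sum_{k\le m}e_k^2$. Squaring $u_{k+1}=u_k-\tau\lambda_kG_k$ gives

$$\tau^2\sum_{k\le m}\lambda_kG_k^2=\sum_{k\le m}\frac{u_{k+1}^2-u_k^2}{\lambda_k}+2\tau\sum_{k\le m}G_ku_k.\tag{4.17}$$

By (4.14) on dyadic blocks, the first sum on the right is at most $m^{o(1)}$.

For the second sum, convexity gives $u_k^2\le\tau e_k^2+(1-\tau)u_{k-1}^2$, so $\sum_{k\le m}u_k^2\le C+F_m$. Hence $\sum_{k\le m}T(x_k)u_k=O(1+F_m)$. The martingale differences $(\zeta_k+\varepsilon_k)u_k$ have conditional variances at most $C(1+e_k^2)u_k^2$. Lemma 2(ii), with $b_k=1+\sum_{j\le k}u_j^2$, shows that their sum is also $O(1+F_m)$.

For the left side of (4.17), note that $\mathbb E\mathcal L^2<\infty$, and that $\mathbb E\zeta^2>0$ by (A3). Since $e_k\to0$, eventually

$$\sum_{k\le m}G_k^2\ge\frac12\sum_{k\le m}\zeta_k^2-\sum_{k\le m}\mathcal L_k^2e_k^2\ge cm.$$

The left side is thus at least $cm\lambda_m^-$. It follows that $F_m\ge m^{1-1/\alpha-o(1)}$, so $F_m/\sqrt m\to\infty$. Taylor's formula gives

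$$\sum_{k\le m}T(x_k)=Am(\bar x_m-x^*)+\big(\tfrac12T''(x^*)+o(1)\big)F_m.$$

The left side is $O_{\mathbb P}(\sqrt m)$ by (4.16), which proves (ii). □

**Remark 4.** Both cases occur for $T(x,\xi)=\mathcal Lf(x)+\varsigma$. Here $\mathcal L\ge1$ is Pareto with index $\alpha$, $\varsigma$ is standard normal, and $f$ is smooth with $1/2\le f'\le1$ and $f(0)=0\ne f''(0)$.

## 5. Applications

### 5.1. Extreme learning machines

We consider the model of [4, Section 5.3] with streaming data and ReLU features

$$h(a)=\big(\max\{0,\langle\omega_j,a\rangle+c_j\}\big)_{j=1}^n.$$

The weights $\omega_j$ are nonzero and pairwise nonparallel. The input is $a=\varrho\upsilon$, where $\upsilon$ is uniform on the unit sphere and independent of $\varrho\ge0$. The response is $y=\langle h(a),x^\circ\rangle+\varsigma$, with an independent, centered, nondegenerate Gaussian error $\varsigma$. A batch of $N$ independent observations gives

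$$T(x,\xi)=\frac1N\sum_{i=1}^Nh(a^i)\big(\langle h(a^i),x\rangle-y^i\big).$$

**Proposition 1.** *Let $H$ have the regularity required in (A2). Suppose that, for large $t$,*

$$\mathbb P(\varrho^2>Kt)\le Ke^{-H(t)},\qquad\mathbb P(\varrho^2>t/K)\ge e^{-H(t)}/K.$$

*If $\operatorname{dom}g$ is not a singleton, then (A1)–(A3) hold. If, in addition, $x^\circ$ minimizes $g$, then $x^*=x^\circ$ and (A4) holds.*

*Proof.* Take $\mathcal L=1+\max_i\|h(a^i)\|^2$. The upper tail bound in (A2) follows after enlarging $K$ and $t_0$.

Write $h(\varrho\upsilon)=\varrho h_0(\upsilon)+O(1)$, where $h_0$ is the feature map with all $c_j=0$. Its components are linearly independent, since each is nondifferentiable along a different hyperplane. Thus $h_0(\upsilon)$ is bounded and has a positive definite second moment matrix. Consequently, $\mathbb P(|\langle h_0(\upsilon),d\rangle|\ge c)\ge c$ for every unit vector $d$. The difference quotient in direction $d$ is at least $\langle h(a^1),d\rangle^2/N$, which gives the lower tail bound. The same estimate shows that $\mathbb E[h(a)h(a)^\top]$ is positive definite, so $T$ is strongly monotone.

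Next, $\|T(x^\circ,\xi)\|^2\le\mathcal L\max_i(\varsigma^i)^2$ and $T(x^\circ)=0$. This gives the moment condition in (A1). It also gives $x^*=x^\circ$ and (A4) when $x^\circ$ minimizes $g$.

Finally, suppose that (A3) fails. Conditioning on the inputs shows that the closed convex set $\partial g(x^*)$ contains a line parallel to $h(a^1)$ for almost every $a^1$ with $h(a^1)\ne0$. These directions span $\mathbb R^n$. Hence $\partial g(x^*)=\mathbb R^n$, which forces $\operatorname{dom}g=\{x^*\}$. □

### 5.2. Illustrations

Proposition 1 and Theorem 1 give convergence in probability under both the $\ell_1$ and the $\ell_2$ regularization used in [4]. For $g=0$, Table 1 lists the consequences of Theorems 1–3. In its last two rows, Theorem 4(i) also gives the optimal covariance for the averaged iterate.

**Table 1.** SiPPA with any fixed batch size and $g=0$. Errors are sharp in the limsup sense.

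| Inputs | $H(t)$ | Converges in probability | Converges a.s. | Error |
|---|---|---|---|---|
| Gaussian | $t$ | Yes | No | Does not tend to $0$ |
| Exponential radius | $\sqrt t$ | Yes | Yes | Order $(\log k)^{-1/2}$ |
| Student, $\nu>2$ degrees of freedom | $(\nu/2)\log t$ | Yes | Yes | $k^{-1/\nu+o(1)}$ |

## 6. Conclusions

With a fixed batch size, the records of the sampled curvature supply SiPPA with a decreasing stepsize. Under (A1)–(A3), this is enough for convergence in probability. Under (A4) as well, the exponential tail is the exact boundary for almost sure convergence. For smooth unconstrained problems, the tail index $2$ separates the range in which averaging always attains the optimal covariance from the range in which it can fail.

The analysis does not cover merely monotone operators, tails that are visible in only some directions, or nonlinear averaging at $\alpha=2$.

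## References

1. H. Robbins, S. Monro, A stochastic approximation method, *Ann. Math. Stat.*, **22** (1951), 400–407.
2. A. N. Iusem, A. Jofré, R. I. Oliveira, P. Thompson, Variance-based extragradient methods with line search for stochastic variational inequalities, *SIAM J. Optim.*, **29** (2019), 175–206.
3. Z. P. Yang, G. H. Lin, Variance-based single-call proximal extragradient algorithms for stochastic mixed variational inequalities, *J. Optim. Theory Appl.*, **190** (2021), 393–427.
4. M. Dilshad, I. Al-Dayel, F. O. Nwawuru, P. Agarwal, A single-projection proximal algorithm for stochastic mixed variational inequalities with applications to breast cancer screening, *AIMS Math.*, **11** (2026), 10533–10565.
5. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.*, **184** (2020), 383–410.
6. H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, *Comput. Optim. Appl.*, **77** (2020), 491–508.
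7. P. T. Hoai, N. T. Vinh, N. P. H. Chung, A novel stepsize for gradient descent method, *Oper. Res. Lett.*, **53** (2024), 107072.
8. Y. Ji, G. Lan, Stochastic auto-conditioned fast gradient methods with optimal rates, 2026, arXiv:2604.06525.
9. Z. Chu, H. Liu, Y. Huang, Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities, 2026, arXiv:2610.14839.
10. S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien, Painless stochastic gradient: Interpolation, line-search, and convergence rates, *NeurIPS*, 2019.
11. J.-F. Aujol, J. Bigot, C. Castera, Stochastic adaptive gradient descent without descent, 2025, arXiv:2509.14969.
12. Y. Malitsky, K. Mishchenko, Adaptive gradient descent without descent, *ICML*, 2020.
13. S. Vaswani, B. Dubois-Taine, R. Babanezhad, Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent, *ICML*, 2022.
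14. A. Orvieto, S. Lacoste-Julien, N. Loizou, Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution, *NeurIPS*, 2022.
15. B. T. Polyak, A. B. Juditsky, Acceleration of stochastic approximation by averaging, *SIAM J. Control Optim.*, **30** (1992), 838–855.
16. M. Benaïm, Dynamics of stochastic approximation algorithms, *Séminaire de Probabilités XXXIII*, Berlin: Springer, 1999, 1–68.
17. J. F. C. Kingman, A martingale inequality in the theory of queues, *Proc. Cambridge Philos. Soc.*, **60** (1964), 359–361.
18. P. Erdős, A. Rényi, On a new law of large numbers, *J. Anal. Math.*, **23** (1970), 103–111.
19. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Cham: Springer, 2017.
20. P. Hall, C. C. Heyde, *Martingale limit theory and its application*, New York: Academic Press, 1980.
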